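# The largest moments of Gaussian determinants with unequal variances.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ real, complex or quaternion matrix of total variance $n$, whose columns are independent centred Gaussian vectors, each invariant in law under unit scalars. We find how large the mean of $|\det A|^q$ can be for $q>0$. For complex and quaternion matrices a diagonal matrix is optimal. For real matrices there is a transition at $q_*=0.249\ldots$. A diagonal matrix is optimal for $q\ge q_*$, while for $q<q_*$ the ensemble with equal variances is optimal up to a factor independent of $n$. Hence no sequence of real matrices of this class exceeds the limit $1/e$ found by Cicuta and Mehta for $[\det A^\dagger A]^{1/n}$, and we obtain the best exponential bound for the upper tail. It also follows that, for every non-negative matrix with positive permanent, Barvinok's real estimator of the permanent falls below the deterministic lower bound given by matrix scaling, with probability $1-O(n^{-0.09})$.

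## 1. Introduction and results.

Let $\beta=1,2,4$ for real, complex and quaternion matrices respectively, and put $\alpha=\beta/2$. A standard Gaussian scalar has $\beta$ independent centred components of variance $1/\beta$. Throughout, the columns of the $n\times n$ matrix $A$ are
$$v_j=C_j^{1/2}g_j,\qquad j=1,\dots,n,$$
where the vectors $g_j$ are independent with independent standard Gaussian elements, and the $C_j$ are arbitrary self-adjoint positive semi-definite matrices. Diagonal $C_j$ give independent elements with arbitrary variances. We call the ensemble *normalised* if $\sum_j{\rm tr}\,C_j=n$.

For quaternions we use Dieudonné's determinant, as in [1]. It is multiplicative, it factorises on block triangular matrices, and on positive semi-definite matrices it is the product of the eigenvalues. We write
$$D=\det A^\dagger A=|\det A|^2,\qquad y=D^{1/n},$$
and denote mean values by $\langle\cdot\rangle$.

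For equal variances, $C_j=I/n$, Cicuta and Mehta [1] derived the density of the determinant from its Mellin transform. In our notation $\langle D^s\rangle$ then equals
$$G_n(s)=(\alpha n)^{-ns}\prod_{k=1}^n\frac{\Gamma(k\alpha+s)}{\Gamma(k\alpha)},\tag{1.1}$$
and they deduced that $y\to1/e$. We ask how much larger the determinant can become when the same total variance is distributed differently.

For unequal variances the moment $s=1$ is classical. For real or complex matrices it is a permanent or a mixed discriminant. By the van der Waerden theorem [2] and its extension [3], among doubly stochastic variances it is *smallest* when they are equal. Barvinok [4] showed that $D$ is typically within an exponential factor of $\langle D\rangle$. The factor is subexponential for several classes of well spread variances [5, 6, 7], and Han and Song [8] recently proved the circular law for doubly stochastic variances whose maximum tends to zero. For arbitrary variances and $0<s<1$, the upper bounds on $\langle D^s\rangle$ known to us are those of Jensen and Hadamard, which do not detect the constant $1/e$.

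Our method is to remove one column at a time and to bound the resulting Gaussian quadratic form, as in [4]. What is carried through the induction, however, is $\det\sum_jC_j$. This is modelled on Gurvits's proof of the van der Waerden theorem [9], with the inequality running the other way. The quadratic form has two competing maximisers, as in Haagerup's theorem on the Khintchine inequality [10].

For $s>0$ define, with $0^0=1$,
$$c_k(s)=\frac{(k-1)^{k-1}}{\alpha\,k^k}\left[\frac{\Gamma(k\alpha+s)}{\Gamma(k\alpha)}\right]^{1/s},\qquad m_k(s)=\max\{c_1(s),c_k(s)\}.\tag{1.2}$$
The product of the prefactors telescopes, so that $G_n(s)=\prod_{k\le n}c_k^s$. For the diagonal matrix with standard Gaussian elements, $\langle D^s\rangle=c_1^{ns}$. Our main result is the following.

**Theorem 1.** *For $\beta=1,2,4$, all $n\ge 1$, all $s>0$ and all $C_1,\dots,C_n$,*
$$\langle D^s\rangle\le\Big[\det\sum_{j=1}^nC_j\Big]^s\ \prod_{k=1}^n m_k(s)^s .\tag{1.3}$$

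For $s\ge1$ this is elementary, and the interest lies in $0<s<1$. When $\beta=1$, the function $c_1(s)$ increases strictly from $e^{-\gamma}/2<1/e$ at $s=0$ to $1$ at $s=1$, where $\gamma$ is Euler's constant. It equals $1/e$ at the positive root of
$$(2e)^{s}\,\Gamma(s+\tfrac12)=\sqrt\pi,\qquad\text{namely}\quad s_*=0.1245\ldots\tag{1.4}$$
The exponent in the abstract is $q_*=2s_*$. Let $M_n(s)$ be the supremum of $\langle D^s\rangle$ over all normalised ensembles.

**Theorem 2.** *(i) If $\beta=2$ or $4$ and $s>0$, or if $\beta=1$ and $s\ge s_*$, then $M_n(s)=c_1(s)^{ns}$ for every $n$, and the diagonal matrix attains it. In these cases $M_n(s)/G_n(s)\to\infty$.*

*(ii) If $\beta=1$ and $0<s<s_*$, there is a constant $K(s)$, independent of $n$, such that*
$$G_n(s)\le M_n(s)\le K(s)\,G_n(s).\tag{1.5}$$

*(iii) If $\beta=1$, then for every $n$ equal variances maximise $\langle\log D\rangle$ among normalised ensembles.*

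Thus, for $s>0$, formula (1.1) bounds all other normalised ensembles up to a constant precisely when the matrices are real and $s<s_*$. In the large $n$ limit this gives the following.

**Theorem 3.** *Let $\beta=1$ and $t>1/e$, and put*
$$I(t)=\sup_{s\ge s_*}\ s\log\frac{t}{c_1(s)}>0 .$$
*Every normalised ensemble satisfies*
$$\Pr(y\ge t)\le e^{-nI(t)}.\tag{1.6}$$
*In particular $\limsup y\le1/e$ almost surely along any sequence of normalised real ensembles. The exponent $I(t)$ is best possible, even for independent elements with doubly stochastic variances.*

Finally, let $W=(w_{ij})$ be a non-negative matrix with ${\rm per}\,W>0$, and let $A$ have independent real Gaussian elements with variances $w_{ij}$. Then $\langle D\rangle={\rm per}\,W$, and $D$ is Barvinok's real estimator of the permanent [4]. The van der Waerden theorem, in the form given in [9], states that
$${\rm per}\,W\ \ge\ V:=\frac{n!}{n^n}\,{\rm cap}\,W,\qquad {\rm cap}\,W=\inf_{x_j>0}\frac{\prod_i\sum_jw_{ij}x_j}{\prod_jx_j}.\tag{1.7}$$
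The number $V$ is the deterministic estimate supplied by matrix scaling [11]. The estimator $D$ was known to have an exponential error on particular matrices, such as the identity [4] and some perturbations of it [7, Lemma 7.3]. The next theorem bounds its error from below on every matrix.

**Theorem 4.** *There is an absolute constant $\kappa$ such that, for every such $W$ and every $x>0$,*
$$\Pr(D\ge xV)\le\kappa\,x^{-1/10}\,n^{-9/100}.\tag{1.8}$$
*If $W$ is the biadjacency matrix of any $d$-regular bipartite graph, $d\ge1$, then*
$$\Pr\big(D\ge e^{-n/(4d)}\,{\rm per}\,W\big)\le\kappa\,e^{-n/(40d)}.\tag{1.9}$$

Section 2 treats finite $n$ and proves Theorems 1 and 2. Section 3 proves Theorems 3 and 4.

## 2. Moments at finite $n$.

Let $\xi_1,\xi_2,\dots$ be independent squared moduli of standard Gaussian scalars. They are gamma variables of shape $\alpha$ and mean one. With $\|X\|_s=\langle X^s\rangle^{1/s}$ we have
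$$c_k=\frac{(k-1)^{k-1}}{k^k}\,\|\xi_1+\dots+\xi_k\|_s .\tag{2.1}$$
Theorem 1 rests on one inequality for quadratic forms.

**Lemma.** *For all $s>0$ and $k\ge1$,*
$$\sup_{\mu_1,\dots,\mu_k\ge0}\ \frac{\|\mu_1\xi_1+\dots+\mu_k\xi_k\|_s}{(1+\mu_1)\cdots(1+\mu_k)}=m_k(s).\tag{2.2}$$

We first deduce (1.3), by induction on $n$. For $n=1$ it is an equality. Let $n\ge2$. Both sides are continuous in the $C_j$, so we may take these positive definite.

Replacing $A$ by $TA$, with $T$ invertible, replaces $C_j$ by $TC_jT^\dagger$ and multiplies both sides of (1.3) by $|\det T|^{2s}$. We may therefore assume that
$$C_1+\dots+C_{n-1}=I,\qquad C_n={\rm diag}(\mu_1,\dots,\mu_n).$$
Then $\det\sum_jC_j=\prod_i(1+\mu_i)$, and $|v_n|^2$ has the law of $\sum_i\mu_i\xi_i$.

Condition on $v_n$, and choose a unitary $U$ which maps it to $|v_n|$ times the last basis vector. The matrix $UA$ is block triangular, so
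$$|\det A|=|v_n|\,|\det A'|,$$
where $A'$ is its upper left block of order $n-1$. Given $v_n$, the columns of $A'$ are independent and Gaussian. Their covariances are the upper left blocks of the $UC_jU^\dagger$, $j<n$, and these add up to the identity. The induction hypothesis, followed by (2.2), gives
$$\langle D^s\rangle\le\langle|v_n|^{2s}\rangle\prod_{k<n}m_k^s\le\prod_i(1+\mu_i)^s\prod_{k\le n}m_k^s .$$
This is (1.3).

**Proof of the lemma.** Put $Q=\sum_i\mu_i\xi_i$, let $\Phi$ be the ratio in (2.2), and let $H=\log\Phi$. In the variables $\lambda_i=\mu_i/(1+\mu_i)$,
$$\Phi=\Big\|\sum_i\lambda_i\prod_{l\ne i}(1-\lambda_l)\,\xi_i\Big\|_s .$$
Hence $\Phi$ extends continuously to the cube $[0,1]^k$. It equals $c_1$ at $(1,0,\dots,0)$ and $c_k$ at $(1/k,\dots,1/k)$. It suffices to show that a maximum greater than $c_1$ can only occur at the second point.

For $s\ge1$ the triangle inequality gives $\Phi\le c_1$. So let $0<s<1$, and consider a point where $\Phi$ attains a maximum greater than $c_1$. We have $\Phi\le c_1$ whenever some $\lambda_i=1$, and also whenever at most one coordinate is non-zero. After relabelling, our point therefore has $0<\lambda_i<1$ for $i\le j$ and $\lambda_i=0$ for $i>j$, with $j\ge2$.

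*(a) The non-zero coordinates have the form $(a,b,\dots,b)$ with $a\ge b$.*

Arguments of this kind are familiar in extremal problems for Gaussian quadratic forms; compare [12]. Since $0<s<1$,
$$\langle Q^s\rangle={\rm const.}\int_0^\infty\frac{1-\omega(t)}{t^{1+s}}\,dt,\qquad \omega(t)=\langle e^{-\alpha tQ}\rangle=\prod_{i\le j}(1+t\mu_i)^{-\alpha},\tag{2.3}$$
with a positive constant depending only on $\alpha$ and $s$. Differentiation gives, for $i\le j$,
$$\frac{\partial H}{\partial\lambda_i}=\frac{\Psi(\lambda_i)-1}{1-\lambda_i},\qquad \Psi(\lambda)=\frac{\rm const.}{\langle Q^s\rangle}\int_0^\infty\frac{t^{-s}\,\omega(t)\,dt}{1-\lambda+\lambda t},\tag{2.4}$$
again with a positive constant.

With $\omega$ and $\langle Q^s\rangle$ held fixed, $\Psi$ is strictly convex on $(0,1)$. At the maximum $\Psi(\lambda_i)=1$ for all $i\le j$, so these coordinates take at most two values. If there are two, say $a>b$, then $\Psi'(a)>0$.

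Suppose in that case that $a$ occurs twice, and move the two coordinates to $a+\varepsilon$ and $a-\varepsilon$. The function $\Psi$ of the new point is smooth and even in $\varepsilon$, so it changes by $O(\varepsilon^2)$, uniformly near $a$. By (2.4),
$$\frac{dH}{d\varepsilon}=\frac{2\Psi'(a)}{1-a}\,\varepsilon+O(\varepsilon^2).$$
This is positive for small $\varepsilon>0$, which contradicts maximality. So $a$ occurs only once.

*(b) In fact $a=b=1/j$, and $\alpha+s\le1-1/j$.*

Put $X=\xi_1$ and $Y=\xi_2+\dots+\xi_j$. For real $u$, let $\varphi(u)$ be the maximum of $H$ along the ray
$$\mu_1=e^{u+z},\qquad\mu_2=\dots=\mu_j=e^z,\qquad z\in{\bf R}.$$
Then $\varphi=L-R$, where
$$L(u)=\log\|e^uX+Y\|_s,$$
$$R(u)=\min_z\big[\log(1+e^{u+z})+(j-1)\log(1+e^z)-z\big].$$
From now on $a=a(u)$ and $b=b(u)$ denote $\lambda_1$ and $\lambda_2$ at the minimising $z$. They are determined by
$$a+(j-1)b=1,\qquad u=\log\frac a{1-a}-\log\frac b{1-b}.$$
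It follows that
$$R'=a,\qquad R''=a(1-a)\,\theta,\qquad \frac1\theta=1+\frac a{1-b}=1+\frac{(j-1)a}{j-2+a}.\tag{2.5}$$
In particular $\theta(0)=1-1/j$. For $j=2$ the function $\theta(u)$ is identically $1/2$, and for $j\ge3$ it is strictly decreasing.

We claim that at every critical point $u\ge0$ of $\varphi$,
$$\varphi''(u)\ \text{ has the sign of }\ \alpha+s-\theta(u).\tag{2.6}$$

First let $u>0$, and put $F(\mu,\nu)=\langle(\mu X+\nu Y)^s\rangle$. This function obeys the Euler–Poisson–Darboux equation
$$(\mu-\nu)F_{\mu\nu}=\alpha\,[(j-1)F_\mu-F_\nu].\tag{2.7}$$
Indeed $\omega=(1+t\mu)^{-\alpha}(1+t\nu)^{-(j-1)\alpha}$ satisfies (2.7) for each $t$, and one integrates using (2.3).

Take $\mu=a/(1-a)$ and $\nu=b/(1-b)$, so that $\mu\ne\nu$. At a critical point $L'=a$. Since $F$ is homogeneous of degree $s$, this means
$$\mu F_\mu=s\,aF,\qquad\nu F_\nu=s(1-a)F=s(j-1)bF .$$
Inserting these values in (2.7) gives $\mu\nu F_{\mu\nu}=-\alpha s\,a(1-a)F$. By homogeneity again,
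$$L''=-\frac{\mu\nu}{s}\,\partial_\mu\partial_\nu\log F=(\alpha+s)\,a(1-a).$$
Together with (2.5) this proves (2.6) for $u>0$.

For $u=0$, note that $B=X/(X+Y)$ is independent of $X+Y$ and has the beta law with parameters $\alpha$ and $(j-1)\alpha$. Hence $L'(0)=\langle B\rangle=1/j$, so $u=0$ is always a critical point. Moreover
$$L''(0)=\langle B(1-B)\rangle+s\,{\rm Var}\,B=\frac{j-1}{j^2}\cdot\frac{j\alpha+s}{j\alpha+1}.$$
Subtracting $R''(0)=(j-1)^2/j^3$ gives
$$\varphi''(0)=\frac{j-1}{j^2(j\alpha+1)}\,\big[\alpha+s-\theta(0)\big],$$
which completes the proof of (2.6).

By (a), our maximum of $H$ corresponds to a global maximum $u_1\ge0$ of $\varphi$. From (2.6),
$$\alpha+s\le\theta(u_1)\le1-1/j .$$
Since $\alpha+s>1/2$, we have $j\ge3$.

Suppose that $u_1>0$. Then $\alpha+s<\theta(u)$ on $[0,u_1)$, so $\varphi''<0$ at every critical point of this interval. In particular $\varphi$ decreases just to the right of $0$. As $\varphi(u_1)\ge\varphi(0)$, the minimum of $\varphi$ on $[0,u_1]$ lies in the interior. There $\varphi'=0$ and $\varphi''\ge0$, a contradiction. Thus $u_1=0$, which is assertion (b).

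*(c) Finally $j=k$.*

The inequality in (b) forces $\alpha=1/2$ and $s<1/2$. At the maximum, $(j-1)Q$ is then a chi-square variable with $j\ge3$ degrees of freedom. If $j<k$, the right derivative of $H$ with respect to $\mu_{j+1}$ at zero is
$$\frac{\langle Q^{s-1}\rangle}{\langle Q^s\rangle}-1=\frac{j-1}{j-2+2s}-1>0 .$$
This is impossible at a maximum. So $j=k$, and the lemma and Theorem 1 are proved.

**Proof of Theorem 2.** For a normalised ensemble, the inequality of the means gives $\det\sum_jC_j\le1$. Therefore
$$M_n(s)\le\prod_{k\le n}m_k^s .$$
Setting one coordinate equal to zero in (2.2) shows that $m_k$ is non-decreasing in $k$. By (1.2) and Stirling's formula, $c_k\to1/e$. Hence
$$c_1\le m_k\le\max\{c_1,1/e\}.\tag{2.8}$$

We also need the size of $G_n$ for $\beta=1$. Uniformly in $0<s\le1$,
$$\log\frac{\Gamma(k/2+s)}{\Gamma(k/2)}=s\log\frac k2+\frac{s(s-1)}k+O(k^{-2}).$$
Summing over $k$ gives
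$$G_n(s)=\Big(\frac{n!}{n^n}\Big)^s\,n^{s(s-1)}\,e^{O(1)}.\tag{2.9}$$

(i) The function $c_1(s)$ is increasing, and its limit at $s=0$ is $e^{\psi(\alpha)}/\alpha$, where $\psi=\Gamma'/\Gamma$. This limit is $e^{-\gamma}$ for $\beta=2$ and $e^{1-\gamma}/2$ for $\beta=4$, and both exceed $1/e$. In all cases of (i) we thus have $c_1\ge1/e$. By (2.8), $m_k=c_1$ for all $k$, and the diagonal matrix attains the bound.

If $c_1>1/e$, the ratio $M_n/G_n=\prod_{k\le n}(c_1/c_k)^s$ grows exponentially. In the remaining case, $\beta=1$ and $s=s_*$, eq. (2.9) shows that it has order $n^{s/2-s^2}$, which also tends to infinity.

(ii) Now $c_1<1/e$, so $m_k=c_k$ for all large $k$. Hence (1.5) holds with
$$K(s)=\prod_{k\ge1}(m_k/c_k)^s,$$
a product in which only finitely many factors differ from one.

(iii) By Jensen's inequality, $\langle\log D\rangle\le s^{-1}\log\langle D^s\rangle$. Letting $s\to0$ gives
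$$\langle\log D\rangle\le\sum_{k\le n}\log m_k(0),$$
and $m_k(0)$ is still non-decreasing in $k$. From $\psi(1)=\psi(\frac12)+2\log2$ and $\psi(\frac32)=\psi(\frac12)+2$ we obtain
$$c_2(0)=c_1(0),\qquad c_3(0)=\frac{4e^2}{27}\,c_1(0)>c_1(0).$$
For $k\ge3$ we have $m_k(0)\ge m_3(0)>c_1(0)$, and therefore $m_k(0)=c_k(0)$ for every $k$. By (1.1), the sum $\sum_{k\le n}\log c_k(0)$ is the value of $\langle\log D\rangle$ for equal variances. This ends the proof.

The factor $K(s)$ in (1.5) cannot be omitted for all $n$. In the real case $c_1/c_2=4\|\cos^2\phi\|_s$, with $\phi$ a uniform angle, and this exceeds one for $s>0$. So the diagonal matrix is strictly better when $n=2$. We have not decided whether equal variances are exactly optimal for fixed $0<s<s_*$ and large $n$.

## 3. Large $n$ for real matrices.

Let $\beta=1$. For $s\ge s_*$, Theorem 2(i) and Markov's inequality give
$$\Pr(y\ge t)\le t^{-ns}\langle D^s\rangle\le\big(c_1(s)/t\big)^{ns}.$$
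Optimising over $s$ proves (1.6). The choice $s=s_*$ shows that $I(t)\ge s_*(1+\log t)>0$ for $t>1/e$. The almost sure statement follows from the Borel–Cantelli lemma.

We now construct ensembles which attain the exponent. Put
$$\Lambda(s)=\log\langle\xi_1^s\rangle=s\log c_1(s),\qquad\Lambda^*(x)=\sup_s\,[sx-\Lambda(s)],\qquad \log t_*=\Lambda'(s_*).$$
The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda(s_*)=-s_*$. Hence $t_*>1/e$ (numerically $t_*\approx0.467$), and
$$I(t)=\begin{cases}s_*(1+\log t),&1/e<t\le t_*,\\ \Lambda^*(\log t),&t\ge t_*.\end{cases}\tag{3.1}$$
The function $\Lambda^*$ is finite and continuous on the real line. Cramér's theorem [13] states that, for $x>\Lambda'(0)$,
$$\Pr\Big(\sum_{i\le p}\log\xi_i>px\Big)=e^{-p\Lambda^*(x)+o(p)}\qquad(p\to\infty).\tag{3.2}$$
For $t\ge t_*$, the diagonal matrix therefore attains the exponent $I(t)$.

For $1/e<t<t_*$, put
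$$r=\frac{1+\log t}{1+\log t_*}\in(0,1),\qquad p=\lfloor rn\rfloor .$$
Let $A$ be the direct sum of two independent blocks. The first is diagonal of order $p$, with standard Gaussian elements. The second has order $n-p$ and equal variances $1/(n-p)$. The variances of $A$ form a doubly stochastic matrix.

By [1], the second block contributes $-(n-p)+o(n)$ to $\log D$, in probability. Fix $\varepsilon>0$. By (3.2), the first block contributes more than $p(\log t_*+\varepsilon)$ with probability $\exp[-p\Lambda^*(\log t_*+\varepsilon)+o(n)]$. When both events occur,
$$\log y\ge r(\log t_*+\varepsilon)-(1-r)+o(1)=\log t+r\varepsilon+o(1).$$
Letting $\varepsilon\to0$, we find
$$\liminf_{n\to\infty}\frac1n\log\Pr(y\ge t)\ge-r\Lambda^*(\log t_*)=-s_*(1+\log t)=-I(t).$$
This completes the proof of Theorem 3.

The bound $1/e$ needs both the real field and the independence of the columns. For $\beta=2$ and $4$, Theorem 2(i) with small $s$ gives in the same way
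$$\limsup y\le e^{-\gamma}\approx0.561\qquad\text{and}\qquad\limsup y\le e^{1-\gamma}/2\approx0.763,$$
and diagonal matrices attain these values. For dependent real columns, take $n$ even and a direct sum of independent blocks
$$\frac1{\sqrt2}\begin{pmatrix}g&-h\\h&g\end{pmatrix},$$
with $g,h$ independent standard Gaussians. The total variance is $n$, and $y\to e^{-\gamma}>1/e$.

**Permanents.** Let $W$ and $A$ be as in Theorem 4. Multiplying column $j$ of $A$ by $\sqrt{x_j}$ multiplies $D$ by $\prod_jx_j$. It also turns the sum of the covariances into the diagonal matrix with elements $\sum_jw_{ij}x_j$. Apply (1.3) and take the infimum over the $x_j$. For $0<s<s_*$ this gives
$$\langle D^s\rangle\le({\rm cap}\,W)^s\,K(s)\,G_n(s).$$
Choose $s=1/10<s_*$. By (2.9),
$$\big\langle(D/V)^{1/10}\big\rangle\le{\rm const.}\ n^{-9/100},$$
with an absolute constant, and Markov's inequality yields (1.8).

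For a $d$-regular bipartite graph, the choice $x_j=1$ in (1.7) gives
$$V\le d^n\,\frac{n!}{n^n}\le e\sqrt n\,(d/e)^n .$$
Schrijver's theorem [14] states that ${\rm per}\,W\ge[(d-1)^{d-1}/d^{d-2}]^n$. Since $(1-1/d)^{d-1}\ge e^{-1+1/(2d)}$, it follows that
$${\rm per}\,W\ge\frac{e^{n/(2d)}}{e\sqrt n}\,V .$$
Taking $x=e^{n/(4d)}/(e\sqrt n)$ in (1.8) proves (1.9), after enlarging $\kappa$.

By the union bound, (1.8) and (1.9) hold for the largest of $N$ runs of the estimator, and hence for their mean or median, with $\kappa$ replaced by $N\kappa$. On every bipartite regular graph of fixed degree, any of these therefore needs exponentially many runs to come within a subexponential factor of the permanent with probability $1/2$.
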